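# A Short Proof of Corrected Bounds on Forgetting and Generalization in Continual Learning via the Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng et al. (2026) state bounds on forgetting and generalization error for continual learning (CL) in the Neural Tangent Kernel (NTK) regime. A simpler proof meets two obstacles: (i) both bounds are false as printed, because their training-loss terms omit cross terms; and (ii) their statistical terms come from applying an inequality for a fixed function class to a class that depends on the sample. We give a counterexample in which both bounds fail with probability one, so the printed theorem cannot be proved. We then correct the training-loss terms and prove the resulting theorem with every statistical term and constant unchanged. The proof consists of one exponential-moment estimate for a single task, followed by Jensen's inequality. It needs no Rademacher generalization theorem, no grid of radii, and no union bound over tasks.

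## 1 Introduction

A continual learner fits tasks one after another, and later updates may damage its performance on earlier tasks. In the NTK regime (Jacot et al., 2018), each update has a closed form. Bennani et al. (2020) used this to study the generalization of converged models. Theorem 1 of Zheng et al. (2026) addresses both forgetting and generalization at finite training times.

The difficulties with that theorem are of two kinds. Equation numbers in this paragraph are theirs. (1) *Training loss.* Equation (64) bounds the squared norm of a sum by the sum of the squared norms. Equation (63) loses a factor $1/2$, which makes a residual term cancel. These errors affect the statement itself. (2) *Sampling error.* The radii of the class in Equation (56) depend on the training data, whereas the Rademacher bound applied to it requires a fixed class. That bound is also used for every task at the same confidence level. The usual repair, a union bound over radii and tasks, lengthens the proof and weakens the result.

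**Table 1:** Treatment of the sampling error.

| Argument | Covers random radii | Covers all tasks jointly | Keeps the printed statistical terms |
|---|---|---|---|
| Zheng et al. (2026) | ✗ | ✗ | ✓ |
| Union bound over radii and tasks | ✓ | ✓ | ✗ |
| Ours | ✓ | ✓ | ✓ |

Our contributions are the following:

- We disprove both printed bounds for every continuous, strictly positive definite kernel on the sphere (Proposition 1).
- We prove the theorem with corrected training-loss terms, for all sample sizes, confidence levels and training times (Theorem 1).
- We reduce the probabilistic argument to one estimate that holds on the whole function space and can be averaged over tasks (Lemma 1).

**Related Work.** Appendix B discusses earlier results and the origins of our techniques.

## 2 Preliminary

### 2.1 Problem Setup

There are $T\ge2$ tasks. Task $\tau$ provides a sample $S_\tau=(X_\tau,Y_\tau)$ of $n_\tau$ independent draws from $\mathcal D_\tau$. The loss $\ell$ has values in $[0,c]$ and is $\rho$-Lipschitz in the prediction, where $c,\rho>0$. Its population and sample averages are $L_{\mathcal D_\tau}$ and $L_{S_\tau}$. If $f_\tau^*$ is the model at the end of task $\tau$, forgetting and generalization error are

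$$
F_{t_T}=\frac1{T-1}\sum_{\tau<T}\big[L_{\mathcal D_\tau}(f_T^*)-L_{\mathcal D_\tau}(f_\tau^*)\big],\qquad
G_{t_T}=\frac1T\sum_{\tau\le T}L_{\mathcal D_\tau}(f_T^*).
$$

As in Zheng et al. (2026), the empirical loss of the trained models is the squared error:

$$
L_{S_\tau}(f)=\frac1{2n_\tau}\|f(X_\tau)-Y_\tau\|^2\qquad\text{for }f\in\{f_\tau^*,f_T^*\}.\tag{1}
$$

If the loss is bounded and Lipschitz only on a closed interval containing all predictions, we clip its first argument to that interval. This changes none of the quantities above.

### 2.2 Kernel Regime for Continual Learning

Zheng et al. (2026) write $K_k$ for the kernel of task $k$. In their regime the kernel is constant during each task, and each task starts where the previous one ended. Hence every $K_k$ equals the initial kernel $K$, which does not depend on the samples. Let $\mathcal H$ be its reproducing kernel Hilbert space. We take $\mathcal H$ to be separable, as it is for finitely many parameters or a continuous kernel.

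Their statement requires the Gram matrices $H_k=K(X_k,X_k)$ to be invertible. We assume this holds almost surely, so that $K(x,x)>0$ almost surely. The initial model $f_0^*$ is any fixed function; theirs is zero.

Task $k$ runs the flow $\dot f=-n_k^{-1}K(\cdot,X_k)(f(X_k)-Y_k)$ from $f_{k-1}^*$ for time $t_k$. Differentiation in $t_k$ verifies the solution

$$
f_k^*=f_{k-1}^*+\tilde f_k,\qquad \tilde f_k=K(\cdot,X_k)E_kH_k^{-1}\tilde Y_k,
$$

where $E_k=I-e^{-t_kH_k/n_k}$ and $\tilde Y_k=Y_k-f_{k-1}^*(X_k)$. The residual of task $\tau$ and the later changes of its predictions are

$$
r_\tau=f_\tau^*(X_\tau)-Y_\tau=-e^{-t_\tau H_\tau/n_\tau}\tilde Y_\tau,\qquad
\Delta_{\tau k}=\tilde f_k(X_\tau),\qquad \Delta_\tau=\sum_{k>\tau}\Delta_{\tau k}.
$$

## 3 Theoretical result

Fix $\delta\in(0,1)$ and put

$$
\beta=\log\frac2\delta,\qquad \varepsilon_\tau=3c\sqrt{\frac{\beta}{2n_\tau}},\qquad
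C_{\tau k}=\frac{\big[\operatorname{Tr}(H_\tau)\,\tilde Y_k^\top E_kH_k^{-1}\tilde Y_k\big]^{1/2}}{n_\tau}.
$$

The statistical terms of Zheng et al. (2026) are

$$
\Gamma^F_\tau=2\rho\sum_{k>\tau}C_{\tau k}+4\rho\sum_{k\le\tau}C_{\tau k}+2\varepsilon_\tau,\qquad
\Gamma^G_\tau=2\rho\sum_{k\le T}C_{\tau k}+\varepsilon_\tau .
$$

Their Theorem 1 asserts that, with probability at least $1-\delta$,

$$
F_{t_T}\le\frac1{T-1}\sum_{\tau<T}\Big\{\Gamma^F_\tau+\frac{\sum_{k>\tau}\|\Delta_{\tau k}\|^2}{n_\tau}\Big\},\tag{2}
$$

$$
G_{t_T}\le\frac1T\sum_{\tau\le T}\Big\{\Gamma^G_\tau+\frac{\sum_{k>\tau}\|\Delta_{\tau k}\|^2+\|r_\tau\|^2}{n_\tau}\Big\}.\tag{3}
$$

We prove the following corrected statement in Appendix C.

**Theorem 1.** *In the setting of Section 2, with probability at least $1-\delta$, both*

$$
F_{t_T}\le\frac1{T-1}\sum_{\tau<T}\Big\{\Gamma^F_\tau+\frac{\|r_\tau+\Delta_\tau\|^2-\|r_\tau\|^2}{2n_\tau}\Big\}
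\le\frac1{T-1}\sum_{\tau<T}\Big\{\Gamma^F_\tau+\frac{\|\Delta_\tau\|^2+\frac12\|r_\tau\|^2}{n_\tau}\Big\}\tag{4}
$$

*and*

$$
G_{t_T}\le\frac1T\sum_{\tau\le T}\Big\{\Gamma^G_\tau+\frac{\|r_\tau+\Delta_\tau\|^2}{2n_\tau}\Big\}
\le\frac1T\sum_{\tau\le T}\Big\{\Gamma^G_\tau+\frac{\|\Delta_\tau\|^2+\|r_\tau\|^2}{n_\tau}\Big\}.\tag{5}
$$

*One event serves for all training times $t_1,\dots,t_T$ at which (1) holds.*

The right-hand bounds differ from (2) and (3) in two ways. The sum over later tasks is inside the norm, and the forgetting bound retains a residual term. The last bound in (5) is exactly Equation (59) in the appendix of Zheng et al. (2026).

### 3.1 The Impact of the Cross Terms

> **Q1:** Can either correction be avoided?

Neither can. The proof of the next statement is in Appendix D.

**Proposition 1.** *Let $K$ be continuous and strictly positive definite on the unit sphere of $\mathbb R^d$, $d\ge2$, and let $\delta\in(0,1)$. There are instances of the setting of Section 2 in which, almost surely:*

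*(a) $T=8$ and both (2) and (3) fail. Moreover, (2) still fails after $\|r_\tau\|^2/(2n_\tau)$ is added to each summand.*

*(b) $T=2$ and (2) fails. Here moving the sum inside the norm has no effect.*

**Remark 1.** The infinite-width NTK of a fully connected ReLU network with biases is such a kernel (Jacot et al., 2018, Proposition 2).

**Remark 2.** The middle expressions in (4) and (5) contain the exact training losses. They imply both printed bounds whenever
$$2\langle r_\tau,\Delta_\tau\rangle+\|\Delta_\tau\|^2\le2\sum_{k>\tau}\|\Delta_{\tau k}\|^2\quad\text{for all }\tau.$$
This holds, for example, if $r_\tau$ and the $\Delta_{\tau k}$ with $k>\tau$ are pairwise orthogonal. For $T=2$, (5) gives (3) without any extra condition.

### 3.2 The Impact of the Random Radius

> **Q2:** Must the statistical terms grow because the norm of the model depends on the sample?

They need not. Define the largest excess of the generalization gap over its complexity term:

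$$
W_\tau^\pm=\sup_{f\in\mathcal H}\Big\{\pm\big[L_{\mathcal D_\tau}(f_0^*+f)-L_{S_\tau}(f_0^*+f)\big]-\frac{2\rho\|f\|_{\mathcal H}\sqrt{\operatorname{Tr}H_\tau}}{n_\tau}\Big\}.
$$

**Lemma 1.** *For each task and either sign, $\ \mathbb E\exp(6\beta W_\tau^\pm/\varepsilon_\tau)\le e^{5\beta}$.*

**Remark 3.** Since the supremum runs over all of $\mathcal H$, no function class has to be built from the training trajectory. Since the exponential is convex, the estimate passes to averages over tasks at no cost. The idea of the proof is that symmetrization needs only the constant $\sqrt3$ in place of $2$. The difference pays for considering all radii at once.

## 4 Conclusion

The bounds of Zheng et al. (2026) need two corrections to their training-loss terms. After these corrections, both follow from one single-task estimate, with the statistical terms as originally stated.

## References

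S. Arora, S. Du, W. Hu, Z. Li, and R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. *ICML*, 2019.

P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

M. A. Bennani, T. Doan, and M. Sugiyama. Generalisation guarantees for continual learning with orthogonal gradient descent. arXiv:2006.11942, 2020.

Y. Chen, Z. Wang, W. Huang, A. Han, T. Suzuki, and A. Mazumdar. Generalization bound of gradient flow through training trajectory and data-dependent kernel. arXiv:2506.11357, 2025.

V. de la Peña, M. Klass, and T. L. Lai. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32, 2004.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

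K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32, 1986.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.

H. Taheri, A. Ghosh, and A. Mazumdar. On the theory of continual learning with gradient descent for neural networks. *ICML*, 2026.

I. Tolstikhin, N. Zhivotovskiy, and G. Blanchard. Permutational Rademacher complexity. arXiv:1505.02910, 2015.

Zheng et al. Understanding the dynamics of forgetting and generalization in continual learning via the neural tangent kernel. *ICLR*, 2026.

G. Zheng, Y. Sun, P. Wang, E. Yang, J. Lyu, X. Cao, D. Tao, and L. Shen. Fine-grained analysis of catastrophic forgetting in continual learning via algorithmic stability. arXiv:2610.31551, 2026b.

## A Additional Statement

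**Limitations.** We prove the corrected theorem, since the printed one is false. Like the original, it concerns vanilla CL in the NTK regime. We make no claim for kernels that depend on earlier samples, such as the projected kernels of orthogonal gradient descent. Remark 4 shows that the theorem does not extend to arbitrary kernels of that kind.

## B Related works

**Theoretical analysis of CL.** The closest works are Zheng et al. (2026) and Bennani et al. (2020). We take from them the expansion of the model into task increments, and from the former the split of forgetting into two sampling errors and a training-loss difference. The complexity term goes back to Bartlett & Mendelson (2002) and Arora et al. (2019). Taheri et al. (2026) and Zheng et al. (2026b) use algorithmic stability to obtain different bounds, with the sampling error controlled in expectation. We know of no earlier complete proof of (4) and (5).

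**Uniform deviation bounds.** Sample-dependent norms are usually handled with a grid of radii, which adds a logarithmic or iterated logarithmic term (Meir & Zhang, 2003; Arora et al., 2019; Chen et al., 2025). Our argument combines four known ideas:

1. Contraction in the presence of a penalty is due to Meir & Zhang (2003).
2. Coupling a sample to a longer Rademacher sum and applying Jensen's inequality is in the spirit of Tolstikhin et al. (2015).
3. Replacing a grid by an integral is a form of the method of mixtures (de la Peña et al., 2004).
4. Paying for a change of measure through Pinsker's inequality follows Marton (1986).

We have not seen Lemma 1, or the geometric weights in Lemma 2, elsewhere.

## C Proof of Theorem 1

### C.1 Symmetrization with Geometric Weights

Write $z=(x,y)$, $\kappa(z)=K(x,x)$, $\|f\|=\|f\|_{\mathcal H}$ and $Qg=\int g\,dQ$. Let $(g_f)_{f\in\mathcal H}$ be measurable functions with

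$$
0\le g_f\le1,\qquad |g_f(z)-g_{f'}(z)|\le|f(x)-f'(x)|.\tag{6}
$$

All suprema over $f$ can be restricted to a countable dense set, so they are measurable. We use three textbook inequalities.

- **Contraction** (Meir & Zhang, 2003). For finitely many fixed $z_j$, weights $w_j\ge0$, independent uniform signs $\sigma_j$ and $a>0$,
$$\mathbb E\sup_f\Big[\sum_jw_j\sigma_jg_f(z_j)-\frac{\|f\|^2}a\Big]\le\mathbb E\sup_f\Big[\sum_jw_j\sigma_jf(x_j)-\frac{\|f\|^2}a\Big].$$
Indeed, the average over one sign is $\frac12\sup_{f,f'}[A(f)+A(f')+w_j|g_f(z_j)-g_{f'}(z_j)|]$, where $A$ collects the other terms. So (6) lets us replace one term at a time.
- **Bounded differences** (McDiarmid, 1989). If a function $\Phi$ of $m$ independent variables changes by at most $\lambda$ when one variable changes, then $\log\mathbb Ee^\Phi\le\mathbb E\Phi+m\lambda^2/8$.
- **Pinsker's inequality.** If $0\le g\le1$, then $Pg-Qg\le\sqrt{\mathrm{KL}(Q\|P)/2}$.

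**Lemma 2.** *Let $z_1,\dots,z_m$ be independent with law $Q$, where $Q\kappa<\infty$. For every $a>0$,*

$$
\mathbb E\sup_f\Big[\sum_{i\le m}\big(Qg_f-g_f(z_i)\big)-\frac{\|f\|^2}a\Big]\le\frac34\,a\,m\,Q\kappa .
$$

*Proof.* For $i\le m$ and $j\ge1$, take points $z_{ij}\sim Q$ and uniform signs $\sigma_{ij}$, all independent. Let $J_i$ be the first $j$ with $\sigma_{ij}=-1$, and set $z_i=z_{iJ_i}$. Then $S=(z_i)_{i\le m}$ has law $Q^m$ and is independent of the signs. For bounded $g$,

$$
\mathbb E[\sigma_{ij}g(z_{ij})\mid S,\sigma]=\sigma_{ij}Qg+\mathbf 1\{J_i=j\}\big(Qg-g(z_i)\big).
$$

Averaging over the signs gives $\mathbb E[\sigma_{ij}g(z_{ij})\mid S]=2^{-j}(Qg-g(z_i))$.

Choose $w_j=3\cdot2^{-j}$, so that $\sum_{j\le p}w_j2^{-j}=1-4^{-p}$ and $\sum_jw_j^2=3$. By Jensen's inequality and $|Qg_f-g_f|\le1$, the expectation in the lemma is at most

$$
m4^{-p}+\mathbb E\sup_f\Big[\sum_{i\le m,\,j\le p}w_j\sigma_{ij}g_f(z_{ij})-\frac{\|f\|^2}a\Big].
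$$

Put $\xi=\sum_{i\le m,\,j\le p}w_j\sigma_{ij}K(x_{ij},\cdot)$. Contraction bounds the last expectation by

$$
\mathbb E\sup_f\Big[\langle f,\xi\rangle-\frac{\|f\|^2}a\Big]=\frac a4\,\mathbb E\|\xi\|^2\le\frac34\,a\,m\,Q\kappa .
$$

Let $p\to\infty$. ∎

### C.2 Proof of Lemma 1

Write $P=\mathcal D_\tau$, $n=n_\tau$, $m=n-1$, $V^2=\operatorname{Tr}H_\tau=\sum_i\kappa(z_i)$ and $\lambda=\sqrt{8\beta/n}$. For the plus sign take
$$g_f(z)=\frac1c\,\ell\Big(f_0^*(x)+\frac c\rho f(x),\,y\Big),$$
and for the minus sign take one minus this function. Both families satisfy (6). Substituting $cf/\rho$ for $f$ in the definition of $W^\pm_\tau$ gives $6\beta W_\tau^\pm/\varepsilon_\tau=\lambda Z$, where

$$
Z=\sup_f\Big[\sum_{i\le n}\big(Pg_f-g_f(z_i)\big)-2\|f\|V\Big].
$$

**(1) Integrating over the penalty.** For $u>0$ let

$$
N(u)=\sup_f\Big[\lambda\sum_{i\le n}\big(Pg_f-g_f(z_i)\big)-\frac{\lambda^2\|f\|^2}u\Big].
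$$

Since $2\lambda\|f\|V=\inf_{u>0}(\lambda^2\|f\|^2/u+uV^2)$, we have $\lambda Z=\sup_{v>0}[N(v)-vV^2]$. The function $N$ is nondecreasing, and $e^{-vV^2}=\int_v^\infty V^2e^{-uV^2}du$. Hence $e^{\lambda Z}\le\int_0^\infty V^2e^{N(u)-uV^2}du$. By symmetry of the sample,

$$
\mathbb Ee^{\lambda Z}\le n\int_0^\infty\mathbb E\big[\kappa(z_n)\,e^{N(u)-uV^2}\big]\,du.\tag{7}
$$

**(2) Absorbing the trace into the distribution.** Fix $u$. Put $q=q(u)=Pe^{-u\kappa}$ and $dQ=q^{-1}e^{-u\kappa}dP$. Then $Q\kappa<\infty$ and

$$
D:=\mathrm{KL}(Q\|P)=-u\,Q\kappa-\log q.\tag{8}
$$

Pinsker's inequality and the AM–GM inequality give
$$\lambda(Pg_f-Qg_f)\le\lambda\sqrt{D/2}\le\tfrac34D+\tfrac16\lambda^2.$$
The $n$th point contributes at most $\lambda$ to $N(u)$. Therefore $N(u)\le\lambda+m(\frac34D+\frac16\lambda^2)+\Phi$, where

$$
\Phi=\sup_f\Big[\lambda\sum_{i\le m}\big(Qg_f-g_f(z_i)\big)-\frac{\lambda^2\|f\|^2}u\Big].
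$$

Bounded differences and Lemma 2 with $a=u/\lambda$ give $\log\mathbb E_{Q^m}e^\Phi\le m(\frac34u\,Q\kappa+\frac18\lambda^2)$.

In (7), integration over $z_n$ now contributes $P(\kappa e^{-u\kappa})=-q'(u)$. The remaining factors $e^{-u\kappa(z_i)}$ turn $P^m$ into $q^mQ^m$. Using (8), the integrand is at most

$$
-q'(u)\,q^m\exp\Big(\lambda+\frac{7m\lambda^2}{24}+\frac{3m}4\big(D+u\,Q\kappa\big)\Big)
=-q'(u)\,q^{m/4}\exp\Big(\lambda+\frac{7m\lambda^2}{24}\Big).
$$

**(3) Collecting constants.** As $u$ increases, $q$ decreases from $1$ to $0$. By Bernoulli's inequality $4^{1/n}\le1+3/n$,
$$n\int_0^1q^{m/4}\,dq=\frac4{1+3/n}\le4^{1-1/n}.$$
Since $\log4\le2\beta$ and $n\lambda^2=8\beta$, we obtain

$$
\log\mathbb Ee^{\lambda Z}\le\lambda+\Big(1-\frac1n\Big)\Big(2\beta+\frac{7\beta}3\Big)
=\frac{13\beta}3+\lambda-\frac{13\lambda^2}{24}\le\frac{13\beta}3+\frac6{13}\le5\beta .
$$

The last step uses $\beta>\log2>9/13$. ∎

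### C.3 Bounds on Generalization Error and Forgetting

Take any finite list of the variables $W_\tau^\pm$, with the corresponding numbers $\varepsilon_\tau$. The ratio $\sum W/\sum\varepsilon$ is a convex combination of the ratios $W/\varepsilon$. Lemma 1 and Jensen's inequality give $\mathbb E\exp(6\beta\sum W/\sum\varepsilon)\le e^{5\beta}$. By Markov's inequality, $\sum W>\sum\varepsilon$ has probability at most $e^{-\beta}=\delta/2$. Thus, with probability at least $1-\delta$,

$$
\sum_{\tau\le T}W_\tau^+\le\sum_{\tau\le T}\varepsilon_\tau
\qquad\text{and}\qquad
\sum_{\tau<T}(W_\tau^++W_\tau^-)\le2\sum_{\tau<T}\varepsilon_\tau.\tag{9}
$$

This event does not involve the training times.

The matrices $E_k$ and $H_k$ commute, and $0\preceq E_k\preceq I$. Hence
$$\|\tilde f_k\|^2=\tilde Y_k^\top E_k^2H_k^{-1}\tilde Y_k\le\tilde Y_k^\top E_kH_k^{-1}\tilde Y_k.$$
Insert $\sum_{k\le T}\tilde f_k$ into the supremum defining $W_\tau^+$, and $\sum_{k\le\tau}\tilde f_k$ into the one defining $W_\tau^-$. The triangle inequality and (1) give

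$$
L_{\mathcal D_\tau}(f_T^*)\le\frac{\|r_\tau+\Delta_\tau\|^2}{2n_\tau}+2\rho\sum_{k\le T}C_{\tau k}+W_\tau^+,\tag{10}
$$

$$
-L_{\mathcal D_\tau}(f_\tau^*)\le-\frac{\|r_\tau\|^2}{2n_\tau}+2\rho\sum_{k\le\tau}C_{\tau k}+W_\tau^-.\tag{11}
$$

On the event (9), averaging (10) over $\tau\le T$ gives the first inequality in (5). Averaging the sum of (10) and (11) over $\tau<T$ gives the first inequality in (4). The other two follow from $\|r+\Delta\|^2\le2\|r\|^2+2\|\Delta\|^2$. ∎

## D Additional Proofs

### D.1 Proof of Proposition 1

Fix $x_0$ on the sphere and put $\kappa_0=K(x_0,x_0)$. Take $f_0^*=0$, $n_k=n$ and $t_k=(\log2)/\kappa_0$. Let $\ell(v,y)=\frac12\min\{(v-y)^2,100\}$, so that $c=50$ and $\rho=10$. Given signs $s_1,\dots,s_T$, put $a_k=s_1+\dots+s_k$, and give task $k$ the constant label $a_k+s_k$.

**(1) Coinciding inputs.** The identity
$$E_kH_k^{-1}=\frac1n\int_0^{t_k}e^{-tH_k/n}\,dt$$
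extends all predictions, and all terms of the bounds, continuously to inputs with singular Gram matrices. We first evaluate them when every training and test input equals $x_0$.

In that case $H_k=\kappa_0\mathbf 1\mathbf 1^\top$, and the integral maps $\mathbf 1$ to $\mathbf 1/(2\kappa_0n)$. Induction on $k$ gives

$$
\tilde Y_k=2s_k\mathbf 1,\quad f_k^*(x_0)=a_k,\quad r_\tau=-s_\tau\mathbf 1,\quad \Delta_{\tau k}=s_k\mathbf 1,\quad C_{\tau k}=\sqrt{2/n}.
$$

Choose $n$ so large that every $\Gamma^F_\tau$ and $\Gamma^G_\tau$ is below $1/4$.

For (a), let $T=8$ and all $s_k=1$. The final loss on task $\tau$ is $(7-\tau)^2/2$, and the loss just after training that task is $1/2$. Therefore

$$
F_{t_T}=\frac{91-7}{14}=6,\qquad G_{t_T}=\frac{92}{16}=\frac{23}4 .
$$

The right side of (2) is below $4+\frac14$, and below $\frac92+\frac14$ after the residual term is added. The right side of (3) is below $\frac92+\frac14$. All three bounds fail strictly.

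For (b), let $T=2$ and $(s_1,s_2)=(1,-1)$. The first label is $2$, and the prediction moves from $1$ to $0$. So $F_{t_T}=\frac32$, while the right side of (2) is below $1+\frac14$.

**(2) Distinct inputs.** Now draw the inputs of every task uniformly from a spherical cap around $x_0$. They are almost surely distinct, so the Gram matrices are invertible. By continuity, if the cap is small enough, the strict violations above persist for every sample from the cap. The prediction errors of the models $f_k^*$ also stay below $10$, so the truncation is inactive and (1) holds. ∎

**Remark 4.** In example (b), as $n$ grows and the cap shrinks, both $F_{t_T}$ and the last bound in (4) tend to $3/2$. So neither coefficient in the training-loss term of that bound can be lowered on its own.

The same example shows that the kernels cannot depend arbitrarily on earlier samples. Train the second task with the kernel $K(x,x')\mathbf 1\{x\notin X_1\}\mathbf 1\{x'\notin X_1\}$. Almost surely the forgetting is unchanged, but $\Delta_{12}=0$. The last bound in (4) then falls below $3/4$ and fails.
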